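\documentclass[10pt,conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Exact Trade-off of\\
Demand-Private Coded Caching for N=K=2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In demand-private coded caching, one broadcast must give each user its
requested file while hiding the requests of the others. For two files
and two users, with zero-error decoding and perfect privacy, Kamath,
Ravi and Dey showed that the achievable memory-rate pairs are those
with $2M+R\geq 2$, $3M+3R\geq 5$ and $M+2R\geq 2$. We give a short,
self-contained proof of their theorem. Both non-trivial corner points
follow from one XOR identity, without virtual users, MDS codes or case
checks. The bound $3M+3R\geq 5$ follows by conditioning on one file and
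adding the lengths of two descriptions of the other. This converse uses
privacy once, and holds at every file length however large the shared
keys are.
\end{abstract}

\section{Introduction}

Maddah-Ali and Niesen~\cite{MN} introduced coded caching for a server
that holds $N$ files and broadcasts to $K$ users. Each user stores the
equivalent of $M$ files before the demands are known, and the aim is to
meet the demands with a broadcast of small rate $R$. To decode in their
scheme, a user needs to know what the others have asked for.

Schemes that hide the demands were given by Wan and Caire~\cite{WC},
Kamath~\cite{Kamath}, and Aravind {\em et al.}~\cite{AST}. Kamath, Ravi
and Dey~\cite{KRD} then found the exact trade-off for $N=K=2$. That
theorem, the main result of~\cite{KRD}, is the subject of this paper.
Its achievability is proved in~\cite{KRD} by a reduction to a
non-private problem with four virtual users and restricted demands, for
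which two codes of Tian~\cite{Tian} are quoted. Its converse alternates
three submodularity steps with changes of the conditioning demand
vector, and draws on the privacy conditions of both users.

The theorem has since been extended in several directions.
Gurjarpadhye {\em et al.}~\cite{GRKDK} settled $N\geq K=2$. Yan and
Tuninetti~\cite{YT} reviewed the converse of~\cite{KRD} and generalized
it to colluding users. Namboodiri and Rajan~\cite{NR} generalized the
corner point $(1/3,4/3)$ using virtual users and MDS codes. Lu, Liu and
Kang~\cite{LLK} recovered the theorem from a general virtual-user
scheme and an inductive converse for two files. Recently, Eswar and
Ravi~\cite{ER} treated $N=K=2$ with unequal file and cache sizes. Their
proof keeps the virtual-user reduction, the tables of codes and the
entropy chain of~\cite{KRD}.

Our contribution is a simpler proof of each direction.
\begin{enumerate}
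\item In Theorem~\ref{thm:ach}, the caches and the broadcast are
written directly as formulas in the key bits. At each non-trivial
corner point, a one-line computation proves decodability for both
users, all keys and all demands. No auxiliary caching problem is
needed. We do not claim new codes: the gain comes from the choice of
coordinates (see Remark~\ref{rem:codes}).

\item In Theorem~\ref{thm:main}, we obtain $3M+3R\geq5$ by adding two
instances of the chain rule. The argument reorganizes that
of~\cite{KRD} (see Remark~\ref{rem:conv}) and needs a single privacy
equality, for a single user. It also does not neglect the sizes of the
keys and of the auxiliary transmission, which may be arbitrary.
\end{enumerate}
The proofs use nothing beyond the basic properties of entropy.

Sec.~\ref{sec:problem} recalls the model, and Sec.~\ref{sec:results}
contains the statements and their proofs.

\section{Problem formulation and definitions}
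\label{sec:problem}

We use the model of~\cite{KRD} with $N=K=2$. The files $W_0,W_1$ are
uniform on $\{0,1\}^F$. User $k\in\{0,1\}$ has a uniform demand
$D_k\in\{0,1\}$ and shares a key $S_k$ with the server, which also has
private randomness $P$. These seven random variables are independent
and take finitely many values. We write $T=(P,S_0,S_1)$.

{\bf Private coded caching scheme:} An {\em $(M,R)$-private scheme},
where $M,R\geq0$, has the following parts.

{\it Cache encoding:} User $k$ stores $Z_k=(C_k,S_k)$, where $C_k$ is a
function of $(W_0,W_1,P,S_k)$ with values in a set of size at most
$2^{MF}$.

{\it Broadcast encoding:} The server sends $X=(E,J)$. The payload $E$
is a function of $(W_0,W_1,D_0,D_1,T)$ with values in a set of size at
most $2^{RF}$. The auxiliary transmission $J$ is a function of
$(D_0,D_1,T)$.

{\it Decoding and privacy:} For $k=0,1$, the file $W_{D_k}$ is a
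function of $(Z_k,X,D_k)$, and
\begin{align}
I(D_{1-k};Z_k,X,D_k)=0. \label{eq:priv}
\end{align}

A pair $(M,R)$ is {\em achievable with demand privacy} if it has a
private scheme for some $F$, or is a limit of such pairs. Limits are
needed only for pairs with an irrational coordinate.

\begin{remark}
In~\cite{KRD}, the sizes of $J$ and of the keys are treated as
negligible compared with $F$. Our results hold with or without this
restriction. The schemes below use one-bit keys and a two-bit $J$, and
the converse does not involve these sizes.
\end{remark}

\section{Results}
\label{sec:results}

The region to be established consists of the pairs $M,R\geq0$ with
\begin{align}
2M+R\geq2,\quad 3M+3R\geq5,\quad M+2R\geq2. \label{eq:region}
\end{align}
Its corner points are $(0,2)$, $(\frac13,\frac43)$,
$(\frac43,\frac13)$ and $(2,0)$. We begin with achievability.

\begin{theorem}
\label{thm:ach}
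For $N=K=2$, every rational pair $M,R\geq0$
satisfying~\eqref{eq:region} has an $(M,R)$-private scheme with one-bit
keys and a two-bit $J$, for infinitely many $F$.
\end{theorem}

\begin{IEEEproof}
Let $S_0,S_1$ be uniform bits, and put $Q_k=D_k\oplus S_k$ and
$J=(Q_0,Q_1)$. Split each file $W_i$ into three equal blocks
$W_{i,0},W_{i,1},W_{i,2}$, and let $\Delta_j=W_{0,j}\oplus W_{1,j}$.
Adding $\Delta_j$ turns block $j$ of one file into block $j$ of the
other. So, for any bits $s$ and $q$,
\begin{align}
W_{s,j}\oplus q\Delta_j=W_{s\oplus q,\,j}. \label{eq:switch}
\end{align}

\underline{The pair $(1/3,4/3)$:}
User $k$ caches one block, and the server sends four:
\begin{align*}
C_k&=W_{S_k,2}\oplus\Delta_k,\\
Y_{i,j}&=W_{i,j}\oplus Q_jW_{i,2},\qquad i,j\in\{0,1\}.
\end{align*}
By~\eqref{eq:switch}, user $k$ can compute
\begin{align*}
C_k\oplus Y_{0,k}\oplus Y_{1,k}
 =W_{S_k,2}\oplus Q_k\Delta_2=W_{D_k,2}.
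\end{align*}
Then $Y_{D_k,0}$ and $Y_{D_k,1}$ give the other two blocks of
$W_{D_k}$.

\underline{The pair $(4/3,1/3)$:}
The server sends one block, and user $k$ caches four:
\begin{align*}
&E=W_{Q_0,0}\oplus W_{Q_1,1}\oplus\Delta_2,\\
&W_{i,1-k}\ \text{ and }\ V_{i,k}=W_{i,2}\oplus S_kW_{i,k},
 \qquad i\in\{0,1\}.
\end{align*}
User $k$ cancels the cached block $W_{Q_{1-k},1-k}$ from $E$ and adds
$V_{0,k}\oplus V_{1,k}=\Delta_2\oplus S_k\Delta_k$.
By~\eqref{eq:switch}, the result is
\begin{align*}
W_{Q_k,k}\oplus S_k\Delta_k=W_{D_k,k}.
\end{align*}
Then $V_{D_k,k}$ gives $W_{D_k,2}$, and $W_{D_k,1-k}$ is in the cache.

\underline{The other pairs:}
Sending both files gives $(0,2)$, and caching both gives $(2,0)$. Any
rational pair in the region is, coordinatewise, at least a rational
convex combination of two corner points. Cut both files in that
proportion and run the two corner schemes on the two parts, with the
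same keys and the same $J$. This is possible whenever both parts have
integer lengths divisible by three.

\underline{Proof of privacy:}
In all these schemes, $C_k$ depends only on the files and $S_k$, and
$X$ depends only on the files and $(Q_0,Q_1)$. Hence $(Z_k,X,D_k)$ is a
function of $(W_0,W_1,S_k,D_k,Q_{1-k})$. This tuple is independent of
$D_{1-k}$, because $S_{1-k}$ is a one-time pad.
\end{IEEEproof}

\begin{remark}
\label{rem:codes}
The first scheme is Tian's code~\cite{Tian} in another basis. It
becomes the table in~\cite[Example~1]{KRD} if the segments there are
taken to be
\begin{align*}
(A_1,A_2,A_3)&=(W_{0,0}\oplus W_{0,2},\,W_{0,1}\oplus W_{0,2},\,W_{0,0}),\\
(B_1,B_2,B_3)&=(W_{1,0},\,W_{1,1},\,W_{1,0}\oplus W_{1,2}).
\end{align*}
The second scheme follows the idea, due to~\cite{AST}, of exchanging
caches and transmissions; its memory-rate pair is also attained
in~\cite{WC}. The padding of the demands is from~\cite{Kamath,KRD}.
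Undoing the pad with a cached term such as $S_k\Delta_k$ is the
privacy-key idea of~\cite{YT}.
\end{remark}

For the converse, fix any $(M,R)$-private scheme. Let $(E_{ij},J_{ij})$
be the broadcast that the server would form from $(W_0,W_1,T)$ for the
demands $(D_0,D_1)=(i,j)$. We condition on the first file and on the
randomness, and write
\begin{align*}
h(U)=H(U|W_0,T),\qquad h(U|V)=H(U|V,W_0,T).
\end{align*}
A user who decodes $W_0$ spends $F$ of its $(M+R)F$ bits on that file,
so at most $t=(M+R-1)F$ bits remain. The next lemma applies this fact
three times. Only its last bound uses privacy.

\begin{lemma}
\label{lem:three}
Each of the quantities
\begin{align*}
h(C_1,E_{10}),\quad h(C_1,E_{00}),\quad h(E_{01})+h(C_0|E_{00})
\end{align*}
is at most $t$.
\end{lemma}

\begin{IEEEproof}
If $L$ is a function of $T$ and $(C_k,E_{ij},L)$ determines $W_0$,
then $H(W_0|L)=F$ and so
\begin{align}
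H(C_k,E_{ij}|W_0,L)=H(C_k,E_{ij}|L)-F\leq t. \label{eq:left}
\end{align}
Taking $L=T$ gives the first two bounds.

For the third, let $L_j=(S_0,J_{0j})$. Under the demands $(0,j)$,
user~0 observes $(C_0,E_{0j},L_j)$. By~\eqref{eq:priv}, and since the
demands are independent of $(W_0,W_1,T)$, this triple has the same law
for $j=0$ and $j=1$. In both cases $W_0$ is the same function of it.
This gives the equality in
\begin{align*}
h(E_{01})&\leq H(E_{01}|W_0,L_1)=H(E_{00}|W_0,L_0),\\
h(C_0|E_{00})&\leq H(C_0|E_{00},W_0,L_0),
\end{align*}
and the inequalities hold because $L_0,L_1$ are functions of $T$. The
right sides add up to $H(C_0,E_{00}|W_0,L_0)$, which is at most $t$
by~\eqref{eq:left}.
\end{IEEEproof}

\begin{theorem}[Kamath, Ravi and Dey~\cite{KRD}]
\label{thm:main}
For $N=K=2$, the pairs $M,R\geq0$ that are achievable with demand
privacy are exactly those satisfying~\eqref{eq:region}.
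\end{theorem}

\begin{IEEEproof}
The region is closed and its rational points are dense in it. By
Theorem~\ref{thm:ach}, it remains to show that every $(M,R)$-private
scheme satisfies~\eqref{eq:region}.

Given $T$, each of $(C_0,C_1,E_{01})$ and $(C_0,E_{00},E_{10})$
determines both files, which have entropy $2F$. This gives the cut-set
bounds $2M+R\geq2$ and $M+2R\geq2$ of~\cite{MN}.

Given $T$, each of $(C_1,E_{01})$ and $(C_0,E_{10})$ determines $W_1$,
and $h(W_1)=F$. Hence
\begin{align}
F&\leq h(C_1)+h(E_{01}), \label{eq:first}\\
F&\leq h(C_1,E_{10})+h(E_{00}|C_1)+h(C_0|E_{00}), \label{eq:second}
\end{align}
since, by the chain rule, the right side of~\eqref{eq:second} is at
least $h(C_1,E_{10},E_{00},C_0)$. As
$h(C_1)+h(E_{00}|C_1)=h(C_1,E_{00})$, the two right sides add up to the
sum of the three quantities in Lemma~\ref{lem:three}. Thus $2F\leq3t$,
which is $3M+3R\geq5$.
\end{IEEEproof}

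\begin{remark}
\label{rem:conv}
The three cache-broadcast pairs to which~\eqref{eq:left} is applied,
and the exchange of the demands $(0,0)$ and $(0,1)$, come from the
converse in~\cite{KRD}. Tian~\cite{Tian} had proved the same inequality
for three users without privacy. Placing the broadcasts for all demands
on one probability space is standard, as in~\cite{MN,LLK}. Here the
successive submodularity steps of~\cite{KRD} are replaced
by~\eqref{eq:first} and~\eqref{eq:second}. The estimate
behind~\eqref{eq:second} is the triangle inequality for conditional
entropy along the path $E_{10},C_1,E_{00},C_0$, the same four-variable
inequality that Braunstein and Caves~\cite{BC} used as a Bell
inequality.
\end{remark}

\section{Conclusion}

The exact demand-private trade-off for two files and two users follows
from the identity~\eqref{eq:switch} and the two
inequalities~\eqref{eq:first} and~\eqref{eq:second}. The proof also
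shows how little privacy is needed to force this trade-off. The region
is unchanged if we require only that user~0, when it asks for $W_0$,
learn nothing about the other demand. Shared keys of any finite size do
not enlarge it.

\end{document}
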